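# Square-Root, Two-Thirds, or Linear: A Regret Trichotomy for Reinforcement Learning with Partial Online State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP) with partial online state information (POSI), the learner chooses at each step which components of the latent state to query. Shi, Liang, and Shroff showed that this problem is intractable in general, and gave an $\tilde O(\sqrt K)$ regret guarantee over $K$ episodes when every query comes with a revealing side observation. We determine how far such a guarantee can be extended. For every known, nontrivial, finite family of query channels, the best exponent of $K$ attainable with a factor polynomial in the horizon and the number of actions is $1/2$, $2/3$, or $1$. It is $1/2$ exactly when each state can be either certified by some query or estimated without bias under every query. For noiseless queries, the two thresholds on the query budget are the teaching dimension and the interpolation degree of the state set. With budget $\tilde d$, square-root regret first fails at $\tilde d+2$ states, and learnability first fails at $2^{\tilde d+1}$ states. For side observations with full support, the partially revealing condition of Shi, Liang, and Shroff is necessary as well as sufficient for square-root regret.

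**Index Terms.** POMDPs, partial online state information, reinforcement learning, minimax regret, information-theoretic lower bounds, teaching dimension.

## I. Introduction

We study reinforcement learning (RL) in systems where the agent decides what to observe. A radio, for example, can probe only $\tilde d$ of $d$ channels in a time slot, and it can transmit only on a channel that it has probed. Each probe therefore serves both to earn reward and to learn the dynamics. The probes that earn the most may reveal little about the part of the system that remains to be learned.

Shi, Liang, and Shroff [1] formalized this setting as a POMDP with *partial online state information* (POSI). Using a parity construction on $2^d$ states, they proved that every budget $\tilde d<d$ can lead to sample complexity exponential in the horizon. They also gave $\tilde O(\sqrt K)$ regret bounds for two subclasses. In the subclass that allows a new query at every step, each query must return a side observation whose emission matrix on the unqueried components has full column rank.

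Many systems lie between these results. Physical constraints may exclude most state vectors, or some queries may be revealing while others are not. The conclusion of [1] asks when selective queries bridge the intractable and the efficient regimes. We answer this question for finite state spaces with known observation channels.

### A. Contributions

The question we address is: *Given the available queries, what is the best regret that can be guaranteed at polynomial cost in the horizon and the number of actions?*

*(1) An exact trichotomy.* Theorem 1 gives the optimal exponent of $K$ for every sensing system. The criterion involves only the null spaces and zero patterns of the emission matrices.

*(2) A lower bound for every system that fails the criterion.* Suppose that one state is never certified by any observation, and that its probability cannot be estimated under one query. Theorem 2 shows that the exponent is then at least $2/3$, however informative the other queries are.

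*(3) Matching upper bounds.* Theorem 3 shows that there is no other obstruction. In particular, square-root regret can be possible when no query is revealing. The proof linearizes the trajectory law and controls the remainder with about $\sqrt K$ probing episodes.

*(4) Sharp limits for the models of [1].* In Sec. V we find the exact numbers of states at which the base POSI protocol changes regime. We also show that, for side observations with full support, the rank condition of [1] cannot be dropped for even one query.

### B. Related Work on POMDPs

*Revealing POMDPs.* Combination locks make general POMDPs exponentially hard to learn [2]. Liu et al. [3] noted that any null vector of the emission matrix yields such a lock. They proved that optimistic maximum likelihood estimation (OMLE) is efficient under revealing conditions; see also [4]. The closest result to ours is that of Chen et al. [5]. They constructed multi-step revealing POMDPs on which any polynomial regret bound is $\Omega(K^{2/3})$, in contrast to the square-root rate in the single-step case.

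Our lower bound uses their idea of a rarely entered lock that is costly to inspect. Their emission model is designed for the proof. We build the lock inside an arbitrary given sensing system and identify exactly when this is possible. Our algorithm is OMLE with rare forced probes, and its analysis uses the likelihood and $\ell_1$ pigeonhole arguments of [3], [4].

*Additional state information.* Efficient learning is known when the full state is revealed in hindsight [6], at random times [7], or in response to measurement actions [8]–[10]. The square-root bound in [10] assumes an accurate estimate of a feature map that depends on the dynamics. In our setting there need not be any measurement that reveals the full state.

*Other connections.* The exponents $1/2$, $2/3$, and $1$ also occur in partial monitoring [11], where they arise from unobserved rewards. Here all rewards are observed, and the exponents arise from the requirement of polynomial dependence on the problem size. Teaching dimension is due to Goldman and Kearns [12], and our certifying observations correspond to the anchor words of topic models [13]. Absorbing a coarse estimation error into a second-order remainder is the principle behind one-step estimators [14].

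## II. Problem Formulation

In this section we define the model and the performance metric, and then state the classification.

### A. Episodic POMDP with Queries

A *sensing system* $\mathbb O$ consists of a set $\mathcal S$ of $S$ states, a finite query set $\mathcal I$, a finite observation set, and a column-stochastic matrix $\mathbb O^I(o\mid s)$ for each $I\in\mathcal I$. It is known to the learner and does not vary with time.

There are $A$ actions, and each episode has $H$ steps. The unknown model $\theta=(P_0,\dots,P_{H-1})$ consists of an initial distribution $P_0$ and arbitrary transition kernels. An episode starts at $s_1\sim P_0$, and step $h$ proceeds as follows.

- **Query.** The agent selects $I_h$ and observes $o_h\sim\mathbb O^{I_h}(\cdot\mid s_h)$.
- **Action and reward.** It selects $a_h$ and receives $r_h(I_h,o_h,a_h)\in[0,1]$, where $r_h$ is known.
- **Transition.** If $h<H$, then $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$.

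Policies may use the whole observed history. We write $\tau_h=(I_j,o_j,a_j)_{j\le h}$.

### B. Partial Online State Information (POSI)

In the models of [1], states are vectors in $\Sigma^d$ with components $\phi_i(s)$. The queries are the subsets $I\subseteq[d]$ of size $\tilde d\ge1$.

- In the *base protocol*, $\mathcal S\subseteq\Sigma^d$ and the observation is $\phi_I(s)$.
- In *Subclass 1*, $\mathcal S=\Sigma^d$ and the agent also sees $\tilde o\sim\tilde{\mathbb O}^I(\cdot\mid\phi_{[d]\setminus I}(s))$. The *partially revealing condition* requires every $\tilde{\mathbb O}^I$ to have full column rank.

In [1], the agent picks an index $i\in I$ and earns $r_h(\phi_i(s),a)$. The index affects nothing else, so this amounts to the reward $\max_{i\in I}r_h(\phi_i(s),a)$. We call these *component rewards*. Our more general rewards also allow sensing costs.

### C. Performance Metric

Let $V_\theta^\pi$ be the expected return of policy $\pi$, and let $V_\theta^*=\max_\pi V_\theta^\pi$. The minimax regret is
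$$
\mathfrak R(A,H,K)=\sup_r\ \inf_{\text{algorithm}}\ \sup_\theta\ \mathbb E\sum_{k=1}^K\big(V_\theta^*-V_\theta^{\pi^k}\big).
$$
Treating policies as bandit arms always gives $O(\sqrt K)$ regret, but with a factor at least exponential in $H$. We therefore define the *regret exponent*
$$
\chi(\mathbb O)=\inf\big\{b\ge0:\ \text{for some }C,\ \ \mathfrak R(A,H,K)\le C(AH)^CK^b\ \text{ for all }A,H,K\big\}.
$$

### D. Classification of Sensing Systems

We assume throughout that $\mathbb O$ is *nontrivial*: two states have different observation laws under some query. Otherwise the minimax regret is zero.

- The system is *identifiable* if $\bigcap_I\ker\mathbb O^I=\{0\}$.
- A state $s$ is *certifiable* if, for some pair $(I,o)$, it is the only state with $\mathbb O^I(o\mid s)>0$. Let $\mathcal C_s$ be the set of such pairs.
- A state $s$ is *estimable under $I$* if $v(s)=0$ for all $v\in\ker\mathbb O^I$. Equivalently, some function of the observation is an unbiased estimate of the indicator of $s$.

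**Condition (C).** Each state is certifiable, or is estimable under every query.

A vector in all the kernels vanishes at every certifiable state, so (C) implies identifiability.

**Theorem 1 (Regret trichotomy).** *For every nontrivial sensing system,*
$$
\chi(\mathbb O)=\begin{cases}1/2,&\text{if (C) holds},\\ 2/3,&\text{if (C) fails and }\mathbb O\text{ is identifiable},\\ 1,&\text{if }\mathbb O\text{ is not identifiable}.\end{cases}
$$

Both alternatives in (C) can be needed in one system. Take four states and two queries. On states 1 and 2, both queries report the state but swap the two labels with probability $0.1$. On states 3 and 4, one query reports the state and the other returns a blank. Then (C) holds, although states 1 and 2 are not certifiable and states 3 and 4 are not estimable under every query.

Theorem 1 is derived from Theorems 2 and 3 in Appendix C.

## III. Fundamental Hardness Without Condition (C)

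In this section we show that every failure of (C) rules out square-root regret. A system is *noiseless* if all entries of its matrices are 0 or 1, as in the base protocol.

**Theorem 2 (Regret lower bounds).** *For every nontrivial $\mathbb O$, there are constants $c_0,A_0>0$ such that $\mathfrak R(2,2,K)\ge c_0\sqrt K$ and the following hold for all $A,H\ge2$.*

*(i) If $\mathbb O$ is not identifiable, then $\mathfrak R(A,H,K)\ge c_0K$ for $K\le A^{H-1}$.*

*(ii) If (C) fails, then $\mathfrak R(A,H,K)\ge c_0^HK^{2/3}$ for $A\ge A_0$ and $K\le A^{3(H-1)}$.*

*(iii) If (C) fails and $\mathbb O$ is noiseless, then*
$$
\mathfrak R(A,H,K)\ge\frac{K^{2/3}}{50HS}\qquad\text{for }A\ge(HS)^2\text{ and }K\le A^{3(H-1)},
$$
$$
\mathfrak R(2,H,K)\ge\frac1{64}\Big(\frac32\Big)^{(H-1)/2}\sqrt K\qquad\text{for }K=(4S)^{8(H-1)}.
$$

For noiseless queries, part (iii) gives regret $\tilde\Omega(K^{2/3})$ with $A$ and $H$ only polylogarithmic in $K$. It also excludes $\tilde O(\mathrm{poly}(H)\sqrt K)$ regret with just two actions.

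*Proof sketch.* Let $x$ be a state that is neither certifiable nor estimable under a query $I_0$. We choose rewards that favor $I_0$. Most episodes draw their states independently from a background distribution that avoids $x$. A fraction $\epsilon$ of the episodes start a combination lock, which runs through $x$ and is invisible under $I_0$.

Other queries can detect the lock. However, the background produces every observation that $x$ can produce, so detection takes order $1/\epsilon^2$ costly queries. Ignoring the lock costs order $\epsilon K$. The two costs balance at $\epsilon=K^{-1/3}$. The complete proof is in Appendix A. ∎

**Remark 1.** If $x$ were certifiable, one sighting would expose the lock. Detection would cost only $1/\epsilon$, and the balance would be at $\sqrt K$. The next section shows that under (C) no construction does better.

## IV. Fundamental Tractability under Rare Probing

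In this section we match the lower bounds with a single algorithm.

Fix a distribution $\xi$ on queries, and let $\bar{\mathbb O}((I,o)\mid s)=\xi(I)\mathbb O^I(o\mid s)$. We measure conditioning by a number $\Lambda\ge1$ such that
$$
\|v\|_1\le\Lambda\|\bar{\mathbb O}v\|_1\quad\text{for all }v\in\mathbb R^{\mathcal S}. \tag{1}
$$
For the square-root bound, we also require a partition $\mathcal S=\mathcal T\cup\mathcal U$ such that
$$
\bar{\mathbb O}(\mathcal C_t\mid t)\ge\frac1\Lambda\ \ \text{for all }t\in\mathcal T,\qquad \sum_{s\in\mathcal U}|v(s)|\le\Lambda\|\mathbb O^Iv\|_1\ \ \text{for all }I,v. \tag{2}
$$
With $\xi$ uniform, identifiability gives (1) for some finite $\Lambda$, and (C) gives both (1) and (2).

### A. A Provably Efficient Algorithm

Let $\Theta_0$ be the set of models whose probabilities are multiples of $1/(SK^2H^2)$, and let
$$
\beta=\log(K|\Theta_0|)=O\big(HS^2A\log(SHK)\big).
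$$
The *probe* $\pi[h]$ of a policy $\pi$ follows $\pi$ for $h-1$ steps. From then on it draws queries from $\xi$ and actions uniformly, all independently.

**Algorithm 1 (Probing OMLE, with probing rate $\gamma\le1/2$).** For $k=1,\dots,K$:

1. *Confidence set.* Let $\mathcal L_k(\theta')$ be the log-likelihood of the first $k-1$ trajectories under $\theta'$, given the policies that were run. Set $\Theta^k=\{\theta'\in\Theta_0:\mathcal L_k(\theta')\ge\max_{\Theta_0}\mathcal L_k-\beta\}$.
2. *Optimism.* Choose $(\theta^k,\pi^k)$ to maximize $V^\pi_{\theta'}$ over $\theta'\in\Theta^k$ and deterministic $\pi$.
3. *Execution.* With probability $1-\gamma$, run $\pi^k$. Otherwise, run $\pi^k[h]$ for a uniform $h\in[H]$.

Like OMLE, the algorithm is statistically efficient but not computationally efficient.

### B. Theoretical Results

**Theorem 3 (Regret upper bounds).** *The expected regret of Algorithm 1 satisfies the following bounds.*

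*(i) Under (1), with $\gamma=K^{-1/3}/2$, it is $\tilde O(\Lambda H^6S^4A^2K^{2/3})$.*

*(ii) Under (1) and (2), with $\gamma=K^{-1/2}/2$, it is $\tilde O(\Lambda^2H^6S^5A^3\sqrt K)$.*

The numbers of queries and observations enter only through $\Lambda$. We have not optimized the polynomial factors.

*Proof sketch.* We compare the error in the trajectory law with its linearization in the transition probabilities. The remainder is a sum over states of a product of two errors: the error in reaching the state and the error in leaving it.

At a state that is estimable under every query, the first error is visible without probing. At a certifiable state that is reached with probability $w$, a total of $n$ probes bounds the two errors by roughly $\sqrt{w/n}$ and $1/\sqrt{nw}$. Their product is $1/n$, whatever the value of $w$. Hence $n=\sqrt K$ probes suffice, and a pigeonhole argument in polynomial dimension finishes the proof. The complete proof is in Appendix B. ∎

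## V. Comparison Between POSI Models

In this section we apply the classification to the models of [1]. The proofs are in Appendix C.

For $\mathcal S\subseteq\Sigma^d$, the *teaching dimension* $\mathrm{TD}(\mathcal S)$ is the least $t$ such that every state is singled out by its values on some $t$ components. The *interpolation degree* $\mathrm{ID}(\mathcal S)$ is the least $t$ such that every real function on $\mathcal S$ is a sum of functions of at most $t$ components.

**Corollary 1 (Two thresholds for the query budget).** *In the base protocol with $S\ge2$, the exponent is $1$ for $\tilde d<\mathrm{ID}(\mathcal S)$, is $2/3$ for $\mathrm{ID}(\mathcal S)\le\tilde d<\mathrm{TD}(\mathcal S)$, and is $1/2$ for $\tilde d\ge\mathrm{TD}(\mathcal S)$. In the last case the regret is $\tilde O(\mathrm{poly}(S,A,H)\sqrt K)$, independently of $d$ and $|\Sigma|$.*

The next two corollaries hold both for general rewards and when only the component rewards of [1] are allowed.

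**Corollary 2 (Exact numbers of states).** *In the base protocol with budget $\tilde d$, the largest exponent over all $d$, all $\Sigma$, and all sets of at most $S$ states is as follows.*

| Number of states | Exponent |
|---|---|
| $2\le S\le\tilde d+1$ | $1/2$ |
| $\tilde d+2\le S<2^{\tilde d+1}$ | $2/3$ |
| $S\ge2^{\tilde d+1}$ | $1$ |

Thus the parity instance of [1] with $d=\tilde d+1$ has the fewest states of any intractable system. Square-root regret is lost with exponentially fewer states.

Channel scheduling illustrates the middle regime. If *exactly* one of $d\ge2$ channels is idle, a single probe per step gives exponent $1/2$. If *at most* one is idle, the exponent is $2/3$ for every budget from $1$ to $d-1$. This holds even when the reward is simply one for finding an idle channel.

**Corollary 3 (Necessity of the partially revealing condition).** *Consider the protocol of Subclass 1 with $|\Sigma|\ge2$, $\tilde d<d$, and arbitrary known kernels $\tilde{\mathbb O}^I$. Its exponent is given by Theorem 1. If the kernels have positive entries, then the exponent is $1/2$ if and only if every $\tilde{\mathbb O}^I$ has full column rank, and it is $2/3$ if some but not all of them do.*

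The lower bounds also apply when the kernels are unknown, as they are in [1].

## VI. Conclusions and Future Work

We determined the regret exponent of every known finite sensing system. Learnability depends on what the queries reveal jointly. Square-root regret requires more: any state that one query can hide must be certifiable by another.

Several questions remain open. Our $K^{2/3}$ lower bounds let the number of actions grow, and we do not know the exact exponents for a fixed number of actions. The polynomial factors in Theorem 3 are unlikely to be tight. Finally, we have not classified families of unknown sensing systems.

## Appendix A: Proof of Theorem 2

### A. A General Lock

For a reward $f(I,o)\in[0,1]$ and a state or state distribution $\nu$, write $f(I,\nu)$ for its mean under $\mathbb O^I\nu$. A *lock* consists of the following data.

- **(L1)** A set $\mathcal B\subseteq\mathcal S$, distributions $\mu,p$, and a number $L\ge1$. They satisfy $\mu(\mathcal B)=0$, $p(\mathcal B)=\rho>0$, and $\mathbb O^Ip\le L\,\mathbb O^I\mu$ entrywise for all $I$. We call $I$ *blind* if $\mathbb O^Ip=\mathbb O^I\mu$.
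- **(L2)** A reward $f$, a blind query $I_0$ that maximizes $f(\cdot,\mu)$, and a number $c\in(0,1]$. Every non-blind $I$ satisfies $f(I,\mu)\le f(I_0,\mu)-c$.
- **(L3)** A reward $g$, states $z,z'$, and a query $I_1$ that maximizes both $g(\cdot,z)$ and $g(\cdot,z')$. They satisfy $g(I_1,z)-g(I_1,z')=2\kappa>0$.

**Lemma 1 (Lock lower bound).** *Let $m=H-1\ge1$, $A\ge2$, and $J=\max\{1,L^2/A\}^m$. Use reward $f$ at steps $1,\dots,m$ and reward $g$ at step $H$. If $0<\epsilon\le c/(2J)$ and $16\epsilon^2K\le(A/\rho)^m$, then the worst-case expected regret $R$ of any algorithm satisfies*
$$
R\ge\min\Big\{\frac{c}{32LJ\epsilon^2},\ \frac{\kappa\rho^m\epsilon K}{8}\Big\}.
$$
*If all queries are blind, the first term can be omitted.*

*Proof.* **Step 1 (Instances).** Put $(\mu_h,p_h)=(\mu,p)$ for $h\le m$. Let $\mu_H$ be uniform on $\{z,z'\}$, and let $p_H$ be the point mass at $z$. In the null model, the states $s_h\sim\mu_h$ are drawn independently.

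For each action sequence $w\in[A]^m$, define a model $\theta_w$ as follows. The initial distribution is $(1-\epsilon)\mu+\epsilon p$. If $s_h\in\mathcal B$ and $a_h=w_h$, then $s_{h+1}\sim p_{h+1}$. Otherwise $s_{h+1}\sim\mu_{h+1}$. Subscripts $0$ and $w$ refer to these models, and $\operatorname{avg}_w$ denotes the uniform average over $w$.

**Step 2 (Likelihood ratio).** Fix a policy $\pi$. On trajectories of positive null probability, define
$$
x_h=\frac{(\mathbb O^{I_h}p_h)(o_h)}{(\mathbb O^{I_h}\mu_h)(o_h)}\quad(h\le H),\qquad y_h=\frac{(\mathbb O^{I_h}(p\mathbf 1_{\mathcal B}))(o_h)}{(\mathbb O^{I_h}\mu)(o_h)}\quad(h\le m),
$$
$$
Y_h^w=\prod_{j<h}y_j\mathbf 1\{a_j=w_j\},\qquad \ell_h=1+\epsilon\sum_{j\le h}Y_j^w(x_j-1).
$$
Since $\mathbb O^Ip_h\le\max\{L,2\}\,\mathbb O^I\mu_h$, no other trajectory can occur under $\theta_w$. We claim that
$$
\Pr\nolimits_w(\tau_{h-1},s_h=\cdot)=\Pr\nolimits_0(\tau_{h-1})\big[\ell_{h-1}\mu_h+\epsilon Y_h^w(p_h-\mu_h)\big]. \tag{3}
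$$
This holds for $h=1$. If it holds at step $h$, then the total mass of $\tau_h$ relative to $\Pr_0(\tau_h)$ is $\ell_h$. For $h\le m$, the part of this mass with $s_h\in\mathcal B$ and $a_h=w_h$ is $\epsilon Y_{h+1}^w$, because $\mu(\mathcal B)=0$. That part moves to $p_{h+1}$ and the rest moves to $\mu_{h+1}$. This proves (3).

The likelihood ratio of an episode is therefore $\ell_H$. A process started from $\mu$ follows the null model, so $\ell_H\ge1-\epsilon\ge1/2$.

Under the null model, given $\tau_{h-1}$ and $I_h$, the means of $x_h$ and $y_h$ are $1$ and $\rho$. For $h\le m$ we have $0\le y_h\le x_h\le L$, with $x_h=1$ if $I_h$ is blind. Also $|x_H-1|\le1$. It follows that
$$
\operatorname{avg}_wY_h^w\le J,\qquad \operatorname{avg}_w(Y_h^w)^2\le J,\qquad \mathbb E_0\operatorname{avg}_wY_H^w=(\rho/A)^m. \tag{4}
$$

**Step 3 (Information).** Let $n_h$ be the indicator that $I_h$ is not blind, and let $n=\sum_{h\le m}n_h$. We have $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$, and $(\ell_h)$ is a martingale under the null model. Hence
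$$
\mathrm{KL}(\Pr\nolimits_0^\pi\,\|\,\Pr\nolimits_w^\pi)\le\mathbb E_0(\ell_H-1)^2\le\epsilon^2\,\mathbb E_0\Big[L\sum_{h\le m}n_h(Y_h^w)^2+(Y_H^w)^2\Big].
$$
If $n=0$, then every $y_h\le1$, so $(Y_H^w)^2\le Y_H^w$. If $n\ge1$, then $\operatorname{avg}_w(Y_H^w)^2\le Jn$. By (4), the average divergence in one episode is at most $\epsilon^2\big(2LJ\,\mathbb E_0n+(\rho/A)^m\big)$.

Let $N$ be the null expectation of the sum of $n$ over all episodes. By (L2), $cN\le R$. By the chain rule, the average divergence between the laws of the whole interaction is at most $2LJ\epsilon^2N+1/16$.

We may assume that $R\le c/(32LJ\epsilon^2)$ or that all queries are blind. In either case the average divergence is at most $1/8$. By Pinsker's and Jensen's inequalities, the corresponding total variation distances satisfy
$$
\operatorname{avg}_w\mathrm{TV}_w\le1/4. \tag{5}
$$

**Step 4 (Regret).** The optimal null value is $V_0=mf(I_0,\mu)+g(I_1,\mu_H)$. Under $\theta_w$, the policy that queries $I_0,\dots,I_0,I_1$ and plays $w$ earns $V_0+\Delta$, where $\Delta=\kappa\rho^m\epsilon$.

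By (3), any policy has expected reward at most $f(I_0,\mu)+\epsilon\mathbb E_0[n_hY_h^w]$ at a step $h\le m$. It reaches $s_H=z$ with probability $(1+\epsilon\mathbb E_0Y_H^w)/2$. Together with (L3), this gives
$$
V_w^\pi-V_0\le U_w(\pi):=\epsilon\sum_{h\le m}\mathbb E_0^\pi[n_hY_h^w]+\epsilon\kappa\,\mathbb E_0^\pi Y_H^w.
$$
By (4), $\operatorname{avg}_wU_w(\pi)\le\epsilon J\,\mathbb E_0^\pi n+\Delta/2$.

The regret of $\pi$ under $\theta_w$ is at least $\max\{\Delta-U_w(\pi),0\}$, which lies in $[0,\Delta]$. Changing measure gives
$$
R\ge\mathbb E_0\sum_k\big(\Delta-U_w(\pi^k)\big)-K\Delta\,\mathrm{TV}_w.
$$
Averaging over $w$ and using (5), we get $R\ge K\Delta/4-\epsilon JN$. Since $\epsilon JN\le R$, we conclude that $R\ge K\Delta/8$. ∎

### B. Constructing the Locks

By nontriviality, there are $I_1,o^*,z,z'$ with $\mathbb O^{I_1}(o^*\mid z)>\mathbb O^{I_1}(o^*\mid z')$. The reward $g=\mathbf 1\{I=I_1,o=o^*\}$ satisfies (L3). In a noiseless system, $\kappa=1/2$.

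**The square-root bound.** This is the usual two-armed bandit argument. Take $H=A=2$, a fixed initial state, rewards $0$ and $g$, and $\epsilon=1/(4\sqrt K)$. One action leads to $z$ with probability $1/2+\epsilon$, and the other does so with probability $1/2$. The remaining mass goes to $z'$.

The two choices of the better action give interaction laws with divergence at most $8K\epsilon^2=1/2$, and hence total variation distance at most $1/2$. In one of the two models, the worse action is therefore played at least $K/4$ times in expectation. Each such play costs at least $2\kappa\epsilon$, so the regret is at least $\kappa\sqrt K/8$.

**Part (i).** Take $v\ne0$ in all the kernels. Its entries sum to zero because the matrices are column-stochastic. Let $p$ and $\mu$ be its normalized positive and negative parts, let $\mathcal B=\operatorname{supp}p$, and let $f=0$. All queries are blind, and we may take $\rho=L=c=J=1$. Lemma 1 with $\epsilon=1/4$ gives $R\ge\kappa K/32$.

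**Part (ii).** Since (C) fails, there are a non-certifiable state $x$, a query $I_0$, and a vector $v\in\ker\mathbb O^{I_0}$ with $v(x)>0$. Let $\mathcal B=\{x\}$, and let $\mu$ be any distribution with support $\mathcal S\setminus\{x\}$. For small $t>0$, the vector $p=\mu+tv$ is a distribution, and $I_0$ is blind.

Every pair $(I,o)$ that $x$ can produce is also produced by another state, so it has positive probability under $\mu$. Hence (L1) holds with a finite $L$. The reward $f=\mathbf 1\{I=I_0\}$ satisfies (L2).

For any lock with $A\ge L^2$ and $K\le A^{3m}$, Lemma 1 applies with $J=1$ and $\epsilon=cK^{-1/3}/4$. It gives
$$
R\ge\min\Big\{\frac1{2Lc},\ \frac{c\kappa\rho^m}{32}\Big\}K^{2/3}. \tag{6}
$$
The lock does not depend on $A$, $H$, or $K$, so this proves (ii).

**Part (iii).** Take $x$, $I_0$, $\mathcal B$, and $f$ as in (ii), so that $c=1$. Let $x'\ne x$ have the same output as $x$ under $I_0$. Let $\nu$ be uniform on $\mathcal S\setminus\{x\}$. For $\rho\in(0,1)$, set
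$$
\mu=\rho\mathbf 1_{x'}+(1-\rho)\nu,\qquad p=\rho\mathbf 1_x+(1-\rho)\nu.
$$
Every possible output of every query has probability at least $(1-\rho)/S$ under $\mu$. We may therefore take $L=S/(1-\rho)$.

For the first bound, take $\rho=1-1/H$. Then $L=HS\ge4$ and $\rho^m\ge1/e$, and (6) gives the claim.

For the second bound, take $\rho=3/4$, so that $L=4S$ and $J=(8S^2)^m$. With $K=(4S)^{8m}$, the choice $\epsilon=\frac14\sqrt{(8/3)^m/K}$ satisfies the hypotheses of Lemma 1. The two terms in its conclusion are
$$
\frac{(12S^2)^m}{8S}\sqrt K\qquad\text{and}\qquad\frac1{64}(3/2)^{m/2}\sqrt K,
$$
and the second is the smaller. ∎

## Appendix B: Proof of Theorem 3

For nonnegative vectors, let $\mathrm{Hel}(u,u')=\sum_i(\sqrt{u_i}-\sqrt{u_i'})^2$. This quantity does not increase when coordinates are merged or discarded. The Cauchy–Schwarz inequality gives
$$
\|u-u'\|_1\le\mathrm{Hel}(u,u')+2\sqrt{\|u\|_1\,\mathrm{Hel}(u,u')}. \tag{7}
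$$
For probability vectors, it also gives $\|u-u'\|_1\le2\sqrt{\mathrm{Hel}(u,u')}$.

Let $\theta$ be the true model and $\theta'$ another model. We write $\mathrm{Hel}_\pi(\theta')$ and $\mathrm{err}_\pi(\theta')$ for the $\mathrm{Hel}$ and $\ell_1$ distances between their laws of $\tau_H$ under $\pi$.

### A. Discretization and the Likelihood Event

Each distribution in $\theta$ can be rounded to the grid with $\ell_1$ error at most $(KH)^{-2}$. By coupling the state draws, this changes the law of the whole interaction by at most $1/(2KH)$ in total variation. It changes each policy value by at most $1/(2K^2)$. The expected regret thus changes by at most $2$, and we may assume that $\theta\in\Theta_0$.

**Lemma 2 (Likelihood event).** *With probability at least $1-2/K$, for every $k$ we have $\theta\in\Theta^k$, and every $\theta'\in\Theta^k$ satisfies*
$$
\sum_{j<k}\mathrm{err}_{\pi^j}(\theta')\le5\sqrt{K\beta},\qquad \sum_{j<k}\sum_{h=1}^H\mathrm{Hel}_{\pi^j[h]}(\theta')\le\frac{3H\beta}\gamma. \tag{8}
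$$

*Proof.* Fix $\theta'\in\Theta_0$. Put
$$
G_k=\mathcal L_k(\theta')-\mathcal L_k(\theta),\qquad Q_j=(1-\gamma)\mathrm{Hel}_{\pi^j}+\frac\gamma H\sum_h\mathrm{Hel}_{\pi^j[h]}.
$$
Given the past, the square root of the likelihood ratio of episode $j$ has mean $1-Q_j/2\le e^{-Q_j/2}$. Thus $\exp(G_k)$ and $\exp\big(\frac12G_k+\frac12\sum_{j<k}Q_j\big)$ are nonnegative supermartingales that start at $1$.

By Ville's inequality and a union bound, with probability at least $1-2/K$ both stay below $e^\beta$ for all $k$ and $\theta'$. The first bound gives $\theta\in\Theta^k$. If $\theta'\in\Theta^k$, then $G_k\ge-\beta$, so the second bound gives $\sum_{j<k}Q_j\le3\beta$. This yields the second part of (8). It also yields $\sum_{j<k}\mathrm{err}_{\pi^j}\le2\sqrt{6K\beta}$, because $\gamma\le1/2$. ∎

### B. Linearizing the Trajectory Law

Fix $\pi$, and let $b_h(\tau,s)=\Pr^\pi_\theta(\tau_{h-1}=\tau,s_h=s)$. For $h<H$ we have $b_{h+1}=M_hb_h$. Here the Markov operator $M_h$ draws the query, observation, action, and next state, and then forgets $s_h$. Let $M_H$ do the same without drawing a next state, so that $M_Hb_H$ is the law of $\tau_H$. These operators are $\ell_1$ contractions, and $M_H$ does not depend on the model. Primes denote the same objects under $\theta'$, and $e_h=b_h'-b_h$.

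Let $v=(v_0,\dots,v_{H-1})$ be any real array of the same shape as $\theta$. For $h<H$, let $M_h[v]$ be $M_h$ with $v_h$ substituted for $P_h$. Define
$$
\dot b_1[v]=v_0,\qquad \dot b_{h+1}[v]=M_h\dot b_h[v]+M_h[v]b_h.
$$
Then $\dot b_h[v]$ is linear in $v$, and $\|\dot b_h[v]\|_1\le HS\|v\|_\infty$. On tuples of such arrays, define the seminorm
$$
N_\pi\big(v,(v^{h,s})_{h<H,\,s\in\mathcal S}\big)=\|M_H\dot b_H[v]\|_1+\sum_{h<H}\sum_s\big\|\dot b_h[v^{h,s}](\cdot,s)\big\|_1.
$$
Here and below, $h<H$ means $1\le h\le H-1$. The seminorm does not depend on $\theta'$. It acts on a space of dimension $D\le H^2S^3A$, and it satisfies $N_\pi\le H^2S^2\|\cdot\|_\infty$.

Put $\delta=\theta'-\theta$ and $\varepsilon_{h,s}=\max_a\|\delta_h(\cdot\mid s,a)\|_1\le2$. Define
$$
\psi(\theta')=\big(\delta,(\varepsilon_{h,s}\delta)_{h,s}\big),\qquad |u|_h=\sum_s\varepsilon_{h,s}\|u(\cdot,s)\|_1,\qquad Z_\pi(\theta')=\sum_{h<H}|e_h|_h.
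$$
The vector $\psi(\theta')$ does not depend on $\pi$, and $\|\psi(\theta')\|_\infty\le2$.

**Lemma 3 (Two-sided linearization).** *For all $\pi$ and $\theta'$,*
$$
\mathrm{err}_\pi(\theta')\le N_\pi(\psi(\theta'))\le\mathrm{err}_\pi(\theta')+2HZ_\pi(\theta').
$$

*Proof.* Write $\dot b_h=\dot b_h[\delta]$, $\dot Z=\sum_{h<H}|\dot b_h|_h$, and $\zeta_h=e_h-\dot b_h$. Then
$$
N_\pi(\psi)=\|M_H\dot b_H\|_1+\dot Z,\qquad \mathrm{err}_\pi=\|M_He_H\|_1.
$$
We have $\zeta_1=0$. Since $M_h'=M_h+M_h[\delta]$,
$$
\zeta_{h+1}=M_h\zeta_h+M_h[\delta]e_h=M_h'\zeta_h+M_h[\delta]\dot b_h.
$$
Moreover, $\|M_h[\delta]u\|_1\le|u|_h\le2\|u\|_1$ for every $u$. The two forms of the recursion therefore give $\|\zeta_h\|_1\le\min\{Z_\pi,\dot Z\}$ for all $h$.

The first inequality follows from $\mathrm{err}_\pi\le\|M_H\dot b_H\|_1+\|\zeta_H\|_1$. For the second, add the bounds
$$
\|M_H\dot b_H\|_1\le\mathrm{err}_\pi+Z_\pi,\qquad \dot Z\le Z_\pi+2\sum_{h<H}\|\zeta_h\|_1\le(2H-1)Z_\pi. \qquad ∎
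$$

### C. Bounding the Remainder

**Lemma 4 (Cumulative remainder).** *On the event of Lemma 2, let $\theta'\in\Theta^k$. Under (1),*
$$
\sum_{j<k}Z_{\pi^j}(\theta')\le7\Lambda H\sqrt{K\beta/\gamma}. \tag{9}
$$
*Under (1) and (2),*
$$
\sum_{j<k}Z_{\pi^j}(\theta')\le10\Lambda H\sqrt{K\beta}+54\Lambda^2AH\beta/\gamma. \tag{10}
$$

*Proof.* A superscript $j$ refers to the policy $\pi^j$, and all sums over $j$ run over $j<k$.

**Step 1 (Identifiable systems).** Apply (1) to $e_h^j(\tau,\cdot)$ and sum over $\tau$. This gives
$$
\|e_h^j\|_1\le\Lambda\,\mathrm{err}_{\pi^j[h]}\le2\Lambda\sqrt{\mathrm{Hel}_{\pi^j[h]}}.
$$
By Cauchy–Schwarz and (8), $\sum_jZ_{\pi^j}\le4\Lambda\sqrt{KH\cdot3H\beta/\gamma}$. This proves (9).

**Step 2 (Estimable states).** Let $I(\tau)$ be the query that $\pi^j$ makes after history $\tau$. By (2),
$$
\sum_{s\in\mathcal U}\|e_h^j(\cdot,s)\|_1\le\Lambda\sum_\tau\|\mathbb O^{I(\tau)}e_h^j(\tau,\cdot)\|_1\le\Lambda\,\mathrm{err}_{\pi^j}.
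$$
By (8), the states in $\mathcal U$ contribute at most $10\Lambda H\sqrt{K\beta}$ to the left side of (10).

**Step 3 (Certifiable states).** Fix $h<H$. For $t\in\mathcal T$, let $a(t)$ attain the maximum in $\varepsilon_{h,t}$, and let $\lambda_t=\bar{\mathbb O}P_h(\cdot\mid t,a(t))$. For a query–observation pair $y$, put
$$
u_t(j,\tau,y)=b_h^j(\tau,t)\lambda_t(y).
$$
Define $\lambda_t'$ and $u_t'$ in the same way under $\theta'$, and let $\sigma_t=\mathrm{Hel}(u_t,u_t')$.

Under $\pi^j[h]$, consider the event
$$
\{\tau_{h-1}=\tau,\ (I_h,o_h)\in\mathcal C_t,\ a_h=a(t),\ (I_{h+1},o_{h+1})=y\}.
$$
It forces $s_h=t$, so its probability is $u_t(j,\tau,y)\,\bar{\mathbb O}(\mathcal C_t\mid t)/A$. The same formula holds under $\theta'$ with $u_t'$. These events are disjoint as $(t,\tau,y)$ varies. By (2),
$$
\sum_{t\in\mathcal T}\sigma_t\le\Lambda A\sum_j\mathrm{Hel}_{\pi^j[h]}. \tag{11}
$$

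Now fix $t$, and write
$$
W=\|u_t\|_1,\qquad E=\|u_t-u_t'\|_1,\qquad X=\sum_j\|e_h^j(\cdot,t)\|_1.
$$
Summing out $y$ gives $X\le E$. The triangle inequality gives $W\|\lambda_t-\lambda_t'\|_1\le E+X\le2E$, so (1) yields $W\varepsilon_{h,t}\le2\Lambda E$. Finally, (7) gives $E\le\sigma_t+2\sqrt{W\sigma_t}$. There are two cases.

- If $W\le\sigma_t$, then $X\varepsilon_{h,t}\le2E\le6\sigma_t$.
- If $W>\sigma_t$, then $E\le3\sqrt{W\sigma_t}$, and so $X\varepsilon_{h,t}\le2\Lambda E^2/W\le18\Lambda\sigma_t$.

We sum over $t$ and $h$, and apply (11) and (8). The states in $\mathcal T$ contribute at most $54\Lambda^2AH\beta/\gamma$, which proves (10). ∎

### D. A Pigeonhole Lemma

The next lemma is a version of the $\ell_1$ pigeonhole principle of [3], [4]. We include a proof for general seminorms.

**Lemma 5.** *Let $N_1,\dots,N_K$ be seminorms on $\mathbb R^D$ with $N_k\le C\|\cdot\|_\infty$, and let $F_k=\|\cdot\|_\infty+\sum_{j<k}N_j$. If $F_k(y_k)\le1$ for every $k$, then*
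$$
\sum_k\min\{1,N_k(y_k)\}\le6D\log(1+KC).
$$

*Proof.* Let $\Phi_k=\int e^{-F_k(x)}dx$, and let $X$ have density $e^{-F_k}/\Phi_k$. The function $\varphi(u)=1-e^{-u}$ is increasing and subadditive on $[0,\infty)$. Hence
$$
\varphi(N_k(y_k))\le\mathbb E\varphi(N_k(X))+\mathbb E\varphi(N_k(X+y_k))\le(1+e)\,\mathbb E\varphi(N_k(X)).
$$
The last step holds because a shift by $y_k$ changes the density by a factor of at most $e$. Since $\varphi(u)\ge(1-1/e)\min\{1,u\}$ and $(1+e)/(1-1/e)<6$,
$$
\tfrac16\min\{1,N_k(y_k)\}\le\mathbb E\varphi(N_k(X))=1-\Phi_{k+1}/\Phi_k\le\log(\Phi_k/\Phi_{k+1}).
$$
Sum over $k$. The bound $F_{K+1}\le(1+KC)F_1$ gives $\Phi_1/\Phi_{K+1}\le(1+KC)^D$. ∎

### E. Final Regret Bound

Work on the event of Lemma 2. Let $\bar Z$ be the right side of (9) in case (i), and of (10) in case (ii). Put $\Gamma=2+5\sqrt{K\beta}+2H\bar Z$. By Lemmas 2–4,
$$
\|\psi(\theta^k)\|_\infty+\sum_{j<k}N_{\pi^j}(\psi(\theta^k))\le\Gamma.
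$$
Lemma 5 therefore applies with $N_k=N_{\pi^k}$, $y_k=\psi(\theta^k)/\Gamma$, and $C=H^2S^2$.

The return is a function of $\tau_H$ with values in $[0,H]$. Optimism, Lemma 3, and the bound $\mathrm{err}\le2\le\Gamma$ give
$$
V_\theta^*-V_\theta^{\pi^k}\le V_{\theta^k}^{\pi^k}-V_\theta^{\pi^k}\le H\,\mathrm{err}_{\pi^k}(\theta^k)\le H\Gamma\min\{1,N_k(y_k)\}.
$$
Probing adds at most $\gamma KH$ to the expected regret. The failure event adds at most $2H$, and discretization adds at most $2$. The total is at most
$$
6H^3S^3A\,\Gamma\log(1+KH^2S^2)+\gamma KH+2H+2.
$$
Substituting $\beta=\tilde O(HS^2A)$ and the stated values of $\gamma$ proves both parts. ∎

## Appendix C: Proofs of Theorem 1 and Corollaries 1–3

**Proof of Theorem 1.** Theorem 3 and the trivial bound $HK$ give the upper bounds on $\chi$. The first claim of Theorem 2 gives $\chi\ge1/2$.

Suppose that $\mathfrak R\le C(AH)^CK^b$ and that (C) fails. Fix $H$, set $K=A^{3(H-1)}$, and let $A\to\infty$. Theorem 2(ii) forces $b\ge2/3-C/(3(H-1))$. Since $H$ is arbitrary, $b\ge2/3$. If the system is not identifiable, the same argument with $K=A^{H-1}$ and Theorem 2(i) gives $b\ge1$. ∎

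**Proof of Corollary 1.** The rows of $\mathbb O^I$ span the functions of the components in $I$. Hence identifiability is equivalent to $\tilde d\ge\mathrm{ID}(\mathcal S)$.

A state is estimable under a noiseless query exactly when no other state has the same output, and in that case it is certifiable. Hence (C) is equivalent to $\tilde d\ge\mathrm{TD}(\mathcal S)$. When this holds, let $\xi$ pick a uniform state and return a query that certifies it. Then $\bar{\mathbb O}(\mathcal C_t\mid t)\ge1/S$ for every $t$. So (1) and (2) hold with $\mathcal T=\mathcal S$ and $\Lambda=S$. ∎

**Proof of Corollary 2.** *Upper bounds.* One component separates a given state from any other given state. Thus $\mathrm{TD}(\mathcal S)\le S-1$.

Next, a nonzero signed measure whose marginals on every set of at most $t$ components vanish has at least $2^{t+1}$ support points. This is the null-design bound of [15], and we recall its proof. For $t=0$, the total mass is zero, so there are at least two points. For $t\ge1$, choose a component that takes two different values on the support. The restrictions to these two values are nonzero, have disjoint supports, and satisfy the hypothesis for $t-1$. Induction gives the claim. Therefore $S<2^{\tilde d+1}$ implies identifiability.

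*Lower bounds.* Let $\mathbf e_i$ denote the unit vectors, and let $g$ be the component reward $\max_{i\in I}\mathbf 1\{\phi_i(s)=1\}$. Then (L3) holds with $z=\mathbf e_1$, $z'=\mathbf 0$, and any $I_1\ni1$. The square-root bound on the state set $\{\mathbf 0,\mathbf e_1\}$ gives the first row of the table.

On $\{0,1\}^{\tilde d+1}$, the parity vector lies in every kernel, as in [1]. The construction for Theorem 2(i) then gives the last row.

For the middle row, take $\mathcal S=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_d\}$ with any $d>\tilde d$. This set has interpolation degree $1$, and it has $\tilde d+2$ states when $d=\tilde d+1$. Put $\rho=1/(d+\tilde d)$. Let $\mu(\mathbf e_i)=2\rho$ for $i\le\tilde d$, and $\mu(\mathbf e_i)=\rho$ otherwise. Let $p$ be $\mu$ with the mass of $\mathbf e_d$ moved to $\mathbf 0$, and let $\mathcal B=\{\mathbf 0\}$.

Only the all-zero output gains probability under $p$. It gains at most $\rho$, and it already has probability at least $\rho$ under $\mu$. Thus (L1) holds with $L=2$. A query is blind exactly when it omits component $d$. With $f=g$, we have $f(I,\mu)=\sum_{i\in I}\mu(\mathbf e_i)$, so (L2) holds with $I_0=[\tilde d]$ and $c=\rho$. The bound (6) now gives exponent at least $2/3$, as in the proof of Theorem 1. ∎

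**Proof of Corollary 3.** Up to the order of coordinates, $\mathbb O^I$ is the tensor product of an identity matrix and $\tilde{\mathbb O}^I$. It is therefore injective exactly when $\tilde{\mathbb O}^I$ is. If the kernels are positive and $\tilde d<d$, then no state is certifiable. Condition (C) then says that every $\mathbb O^I$ is injective, while one injective $\mathbb O^I$ suffices for identifiability. This gives the stated exponents for general rewards.

It remains to realize the lower bounds with component rewards, for arbitrary kernels. Name two symbols of $\Sigma$ as $0$ and $1$, and let $g=\max_{i\in I}\mathbf 1\{\phi_i(s)=1\}$. Then (L3) holds with $z=\mathbf 1$ and $z'=\mathbf 0$. This covers the square-root bound and Theorem 2(i), whose other rewards are zero.

For Theorem 2(ii), take $x$, $I_0$, and $v$ from its proof. The sets
$$
\mathcal E=\{\mathbf e_i:i\in I_0\}\qquad\text{and}\qquad\{\mathbf 1-\mathbf e_i:i\in I_0\}
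$$
are disjoint, because their members differ on every component outside $I_0$. After exchanging the names $0$ and $1$ if necessary, we may assume that $x\notin\mathcal E$. Take $f=g$ and
$$
\mu=(1-\eta)\,\mathrm{Unif}(\mathcal E)+\eta\,\mathrm{Unif}(\mathcal S\setminus\{x\}).
$$
Then $f(I_0,\mu)\ge1-\eta$, while every other query satisfies $f(I,\mu)\le(1-\eta)(1-1/\tilde d)+\eta$. For small $\eta>0$, this gives (L2). The proof of Theorem 2(ii) establishes (L1) for any $\mu$ with support $\mathcal S\setminus\{x\}$, so (6) applies. ∎
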